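# Learning Halfspaces from the Crowd: The Computational Price of Confidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Halfspaces can be learned from a noisy crowd with only a constant factor more label and comparison queries than the noiseless sample size, provided that the error $\epsilon$ is small relative to the dimension $d$ and the failure probability $\delta$ is not too small. We ask how far these provisos can be removed, for distribution-independent learners with worst-case query budgets and a fixed crowd accuracy.

We show that the cost of confidence is governed by agnostic learning. A polynomial-time crowd learner with $Q$ queries yields a polynomial-time weak learner that tolerates adversarial label noise of rate $1/A$, where $A=O(1+Q/\log(1/\delta))$. Conversely, such a weak learner yields a crowd learner with $\mathrm{poly}(d/\epsilon)+O((A+1/\epsilon)\log(1/\delta))$ queries. Under Daniely's strong random XOR assumption, it follows that no polynomial-time crowd learner for halfspaces has constant overhead at $\delta=\epsilon^d$, even for constant $\epsilon$. An exponential-time learner does.

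For general VC classes accessed through $T\ge C\log^2(1/(\epsilon\delta))$ calls to a consistency oracle, we determine the query complexity unconditionally, up to a constant factor, in all of $d,\epsilon,\delta$ and $T$.

**Keywords:** PAC learning, crowdsourcing, pairwise comparisons, agnostic learning, lower bounds

## 1 Introduction

A learner with access to a crowd can repeat a question until the majority answer is reliable. Doing so for each of $m$ training points multiplies the labeling cost by $\log(m/\delta)$. Awasthi et al. [2017] reduced this *overhead* to $O(1+\sqrt\epsilon\log(m/\delta))$ by alternating between learning and querying. Zeng and Shen [2020] showed how to replace almost all labels by noisy pairwise comparisons while keeping the overhead constant.

The theorem of Zeng and Shen has two provisos. It requires $\log^2(d/\sqrt\epsilon)\le1/\sqrt\epsilon$, and its failure probability is only inverse polynomial in the sample size. The conference version [Zeng and Shen, 2022] allows any $\delta$, at a cost polynomial in $1/\delta$ that it attributes to a sorting subroutine. In noiseless learning, dimension and confidence contribute additively to the sample size. Our first question is: *can a polynomial-time crowd learner for halfspaces have constant overhead for every $\delta$?*

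These algorithms use the hypothesis class only through a noiseless learner. Our second question is: *what is the best overhead that a reduction of this kind can achieve?*

We answer the first question negatively under a known hardness assumption, and identify the obstacle by reductions in both directions. We answer the second up to a constant factor.

**Table 1:** Total number of queries at fixed crowd accuracy. Here $m$ is the noiseless sample size, and $Q$ is defined in (2).

| Work | Setting | Queries |
|---|---|---|
| Awasthi et al. [2017] | any class, with an oracle | $O(m+m\sqrt\epsilon\log(m/\delta))$ |
| Zeng and Shen [2020] | halfspaces, under both provisos | $O(m)$ |
| Corollary 4 | halfspaces, polynomial time, Assumption 2 | above $2^{\log^{1-\nu}d}\log\frac1\delta$ for infinitely many $d$ |
| Theorem 5 | halfspaces, given an $A$-tolerant learner | $\mathrm{poly}(d/\epsilon)+O((A+\frac1\epsilon)\log\frac1\delta)$ |
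| Theorem 6 | any class, $T\ge C\log^2\frac1{\epsilon\delta}$ oracle calls | $\Theta(Q)$ |

### 1.1 Summary of our contributions

1) **High confidence implies agnostic learning.** We turn any efficient crowd learner for halfspaces into one that tolerates adversarial labels. The crowd learner may be improper and may use the geometry of the instances in any way. Under Assumption 2, its overhead at $\delta=\epsilon^d$ is therefore $\Omega(\epsilon\,2^{\log^{1-\nu}d})$ for every $\nu>0$ and infinitely many $d$. This is unbounded even for $\epsilon=\log^{-5}d$, which satisfies the first proviso.

2) **A converse.** Noise tolerance can be converted back into confidence, with only a constant-factor loss in the coefficient of $\log(1/\delta)$. For constant $\epsilon$, improving this coefficient is thus the same problem as improving weak agnostic learning of halfspaces.

3) **The exact cost of oracle reductions.** For general classes we prove matching bounds without any hardness assumption. At inverse-polynomial $\delta$, they show that the first proviso can be relaxed to $\epsilon\log d=O(1)$, and that no reduction with at most $\exp(d^{0.9})$ oracle calls can relax it further.

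**Roadmap.** Section 2 reviews earlier work and Section 3 sets up the model. Section 4 states the theorems and proves the main one. Section 5 concludes. The remaining proofs are in the appendix.

## 2 Related Works

**Learning from the crowd.** The closest works are Awasthi et al. [2017] and Zeng and Shen [2020, 2022]. Heinecke and Reyzin [2019] and Zeng and Shen [2023] treat other crowds. We know of no earlier computational lower bound on the overhead in this model. Our screening routine adapts the filter of Awasthi et al., and our anchors are the support instances of Zeng and Shen. Logarithmic costs of noise in decision trees were studied by Feige et al. [1994].

**Learning with comparisons.** Kane et al. [2017] proved an $\Omega(1/\epsilon)$ query lower bound for halfspaces in $\mathbb R^3$, using points of exponentially different scales. We borrow this device to make comparisons no more informative than labels.

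**Agnostic learning and robustness.** Kearns and Li [1993] tolerate a noise rate of order $(\log d)/d$ by searching for a clean subsample, an idea we also use. Our hardness source is Daniely [2016]; Tiegel [2023] gives lattice-based hardness. Georgiev and Hopkins [2022] showed that private estimators with very high success probability are robust, which is analogous to our first step. Our deletion step resembles outlier removal [Klivans et al., 2009], except that the learner's own queries point to the outliers.

**Boosting and oracles.** We use smooth boosting [Servedio, 2003], and remove logarithmic factors by voting over independent runs [Aden-Ali et al., 2024; Høgsgaard et al., 2024]. Lemma 12 is a moment argument of the kind used by Rawal and Zhivotovskiy [2026]. Consistency oracles in other learning models are studied by Daskalakis and Golowich [2024] and Attias et al. [2025].

## 3 Preliminaries

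Throughout, $0<\epsilon,\delta\le10^{-3}$ and $0<\alpha,\beta\le1/4$. Logarithms are natural unless marked, and $C$ denotes a large absolute constant that may change between uses. Statements about overhead and polynomial time treat $\alpha,\beta$ as fixed rationals.

Instances are drawn from an arbitrary distribution $\mathcal D$. An unknown score $f^*$ defines labels $h^*(x)=\mathrm{sign}f^*(x)$ and comparisons $Z^*(x,x')=\mathrm{sign}(f^*(x)-f^*(x'))$, with $\mathrm{sign}\,0=+1$. The target $h^*$ lies in a class $\mathcal H$ of VC dimension at most $d$. For halfspaces, $x\in\mathbb Q^d$ and $f^*(x)=w\cdot x$, and we write $h_w$ for the classifier.

**Assumption 1 (Crowd).** Answers are independent, and the law of an answer depends only on the question. A label is correct with probability at least $\frac12+\alpha$, and a comparison with probability at least $\frac12+\beta$.

**Learning from the crowd.** A *crowd learner* draws at most $m_S$ instances, and requests at most $m_L$ labels and $m_C$ comparisons about them. With probability at least $1-\delta$ it outputs a deterministic classifier of error at most $\epsilon$. The budgets depend only on the parameters, not on $\mathcal D$. A learner that is both correct and within budget with probability $1-\delta$, as in Zeng and Shen [2020], can be put in this form by truncation. Its *cost* and *overhead* are

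$$W=\alpha^2m_L+\beta^2m_C\qquad\text{and}\qquad\frac{m_L+m_C}{m_{\epsilon,\delta}},\qquad\text{where }m_{\epsilon,\delta}=\frac{d\log(1/\epsilon)+\log(1/\delta)}{\epsilon}.$$

The learner is *efficient* if its budgets are $\mathrm{poly}(d,1/\epsilon,\log(1/\delta))$, and both it and its output run in time polynomial in these quantities and the bit length of the instances.

An *oracle learner* accesses $\mathcal H$ only by at most $T$ calls to a consistency oracle. Given a labeled set, the oracle returns some consistent member of $\mathcal H$, or "None". The learner must work for every class of VC dimension at most $d$ and every valid oracle. Its running time is unrestricted.

**Agnostic learning.** An *$A$-tolerant learner* is a polynomial-time algorithm that takes $\mathrm{poly}(d)$ examples from a distribution on $\mathbb Q^d\times\{\pm1\}$. Whenever some halfspace has error at most $1/A$, it outputs with probability at least $2/3$ a polynomial-time classifier of error at most $1/100$. The classifier need not be a halfspace.

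**Assumption 2** (Daniely [2016], Assumption 1.2). There are $c>0$ and $\eta\in(0,1/2)$ such that the following holds for every $a$. With $k=\log^an$, no efficient randomized algorithm distinguishes $k$-XOR formulas with $n$ variables, $n^{ck}$ constraints and value at least $1-\eta$ from random ones.

**Theorem 1** (Daniely [2016], Theorem 1.3, specialized). Under Assumption 2, for every $\nu>0$ there is no $2^{\log^{1-\nu}d}$-tolerant learner, even for distributions on $\{\pm1\}^d\times\{\pm1\}$.

Only Corollary 4 uses Assumption 2.

### 3.1 A natural reduction and its limitation

Our lower bounds use the crowd that flips each answer with probability exactly $\frac12-\gamma$, where $\gamma=\alpha$ for labels and $\gamma=\beta$ for comparisons. We say that such a query costs $\gamma^2$.

**Proposition 2.** Suppose that each query observes the label of one point, up to a known sign, through this crowd. Let $P$ and $P'$ be the laws of an execution under two labelings that differ on a set $F$. Let $W_F$ be the cost spent on $F$. Then $\mathrm{KL}(P'\|P)\le9\,\mathbb E_{P'}W_F$, and every event $E$ satisfies

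$$P'(E)\log\frac1{P(E)}\le\mathrm{KL}(P'\|P)+\log2.\tag{1}$$

*Proof.* By the chain rule, each query on $F$ contributes $\kappa(\gamma)=2\gamma\log\frac{1+2\gamma}{1-2\gamma}\le9\gamma^2$, and other queries contribute nothing. Inequality (1) is data processing applied to the indicator of $E$, and holds for any two laws. ∎

This suggests simulating the crowd from a corrupted sample. If a $1/A$ fraction of the labels is wrong and the queries are spread evenly, then $W_F\approx W/A$. The learner then still succeeds when $W/A\ll\log(1/\delta)$.

There are two obstacles. A labeled sample does not tell us how to answer comparisons. Also, an adaptive learner can concentrate its queries on suspicious points, so $W_F$ may be as large as $W$.

## 4 Main Results and Performance Guarantees

**Theorem 3 (Main result).** Let $\epsilon$ and $\delta$ be functions of $d$, with $1/\epsilon$ and $\log(1/\delta)$ polynomially bounded. An efficient crowd learner of cost $W$ for halfspaces in dimension $d+1$ yields an $A$-tolerant learner in dimension $d$, with
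$$A=O\Big(1+\frac W{\log(1/\delta)}\Big).$$

**Corollary 4.** Under Assumption 2, for every $\nu\in(0,1)$, every learner as in Theorem 3 has $W>2^{\log^{1-\nu}d}\log(1/\delta)$ for infinitely many $d$. If $\delta=\epsilon^d$, its overhead for these $d$ is $\Omega(\epsilon\,2^{\log^{1-\nu}d})$.

*Proof.* Otherwise Theorem 3 contradicts Theorem 1 with $\nu/2$ in place of $\nu$. For $\delta=\epsilon^d$ we have $m_{\epsilon,\delta}=2\log(1/\delta)/\epsilon$. ∎

**Theorem 5 (Converse).** If there is an $A$-tolerant learner, for a known integer $2\le A\le\mathrm{poly}(d)$, then halfspaces have an efficient crowd learner of cost
$$\mathrm{poly}(d/\epsilon)+O\big((A+1/\epsilon)\log(1/\delta)\big).$$

Take $\epsilon=10^{-3}$ and let $\log(1/\delta)$ be a large polynomial in $d$. Theorems 3 and 5 then invert each other, up to a constant factor and a shift of the dimension by one.

**Theorem 6 (Oracle learners).** Let $T\ge2$, $s=\min\{d,\lceil\log T\rceil\}$, and
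$$Q=\frac{d+\log(1/\delta)}\epsilon+d\log\frac1\epsilon\,\log\frac{2d}s+\frac ds\log\frac1\delta.\tag{2}$$

(a) Every oracle learner with $T$ calls has cost $\Omega(Q)$.

(b) If $T\ge C\log^2(1/(\epsilon\delta))$, some oracle learner with $T$ calls has cost $O(Q)$. Apart from the oracle, it runs in time polynomial in $T,d,1/\epsilon$ and $\log(1/\delta)$.

The learners of Theorems 5 and 6(b) request only $O(\alpha^{-2}\log\frac1\delta\log\frac1\epsilon\log\log\frac1\epsilon)$ labels. All their other queries are comparisons.

For halfspaces the oracle is a linear program, and Theorem 6 has two consequences.

- Taking $s=d$ gives constant overhead for all $\epsilon$ and $\delta$ in exponential time. So the barrier in Corollary 4 is computational.
- For $\delta\ge1/\mathrm{poly}(d/\epsilon)$, taking $T=\mathrm{poly}(d/\epsilon)$ gives overhead $O(1+\epsilon\log d)$ in polynomial time. In the same range of $\delta$, every oracle learner with $T\le\exp(d^{0.9})$ has overhead $\Omega(\epsilon\log d)$.

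### 4.1 Proof of Theorem 3

Let $\mathcal L$ be the crowd learner. Put
$$\pi=\min\Big\{\frac38,\frac{\log(1/\delta)}{36W}\Big\},\qquad A=\lceil10^5/\pi\rceil.$$
Draw $M$ examples $(x_i,y_i)$, where $M$ is a sufficiently large polynomial in $d$ and a multiple of 500. Let $h_w$ have error at most $1/A$, and let $F=\{i:y_i\ne h_w(x_i)\}$. By Markov's inequality, $|F|\le\pi M/5000$ with probability at least $0.95$.

**Neutralizing comparisons.** The system $h_w(x_i)\,w'\cdot(x_i,1)\ge1$, $i\in[M]$, is feasible: append a small positive coordinate to $w$ and rescale. It therefore has a solution $w'$ whose size is polynomial in $d$ and the largest bit length $\ell$ of an $x_i$. Hence there is an integer $B=2^{\mathrm{poly}(d,\ell)}$, computable from $d$ and $\ell$, with $1\le|w'\cdot(x_i,1)|<B$ for all $i$. Define
$$\Gamma(x,u)=B^u(x,1),\qquad u\in[U],\quad U=4m_S^2.$$
Under the target $w'$, the instance $\Gamma(x_i,u)$ has label $h_w(x_i)$. If $u>u'$, its score exceeds that of $\Gamma(x_j,u')$ in absolute value. Comparing the two therefore reveals exactly $h_w(x_i)$, up to a sign given by the order of the pair.

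> **Algorithm 1: Simulate-and-Delete**
>
> Set $I=[M]$. Perform the following *trial* $M/500$ times.
>
> 1. Draw $m_S$ instances $\Gamma(x_i,u)$, with $i\in I$ and $u\in[U]$ uniform. If two share the same $u$, abandon the trial.
> 2. Run $\mathcal L$ on them. Charge a label query to its index $i$, and a comparison to the index with the larger $u$. Answer as the crowd of Section 3.1 would if $y_i$ were the true label. Let $W_i$ be the cost charged to $i$.
> 3. If $\mathcal L$ outputs $\hat h$, record the classifier $x\mapsto\mathrm{Maj}_{u\in[U]}\,\hat h(\Gamma(x,u))$.
> 4. Delete at most one index from $I$, choosing $i$ with probability $W_i/W$.
>
> Return the recorded classifier with the fewest errors on all $M$ examples.

Call a trial *good* if it is not abandoned and $\hat h$ has error at most $\epsilon$ against $w'$ under the instance distribution of that trial.

**Lemma 7.** Given the sample and all earlier trials, with probability at least $\pi$ a trial is good or deletes an index of $F$.

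*Proof.* Let $E$ be the event that the trial is neither abandoned nor good, and let $p$ be its probability.

Suppose that the answers were generated from $h_w(x_i)$ instead of $y_i$. A trial that is not abandoned would then be a legal execution of $\mathcal L$ with target $w'$. Since $\mathcal L$ is distribution-independent, $E$ would have probability at most $\delta$, whatever the current set $I$ is. Proposition 2 gives
$$p\log(1/\delta)\le9\,\mathbb EW_F+\log2.$$

A trial is abandoned with probability at most $1/8$. So if $p\le1/2$, it is good with probability at least $3/8$. If $p>1/2$, then $\mathbb EW_F\ge\log(1/\delta)/36$. In that case Step 4 deletes an index of $F$ with probability $\mathbb EW_F/W\ge\pi$. ∎

**Error on the sample.** By Lemma 7 and a Chernoff bound, with probability at least $0.95$ the event of the lemma occurs in at least $\pi M/1000>|F|$ trials. Each index is deleted at most once, so some trial is good.

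The classifier recorded in that trial disagrees with $h_w$ on at most $2\epsilon|I|$ indices of $I$. Its number of errors on the sample is therefore at most
$$2\epsilon M+M/500+|F|\le M/200.$$

**Generalization.** Fix the coins of $\mathcal L$ and the values $u$ in all trials. These are independent of the sample. A recorded classifier is then determined by the trial number, $m_S$ sample indices, one more index that fixes $\ell$, and $m_L+m_C$ answer bits.

This gives at most $M^{m_S+2}2^{m_L+m_C}$ candidates, each depending on at most $m_S+1$ examples. Apply Hoeffding's inequality to the other examples and take a union bound. For a large enough polynomial $M$, with probability at least $0.95$ every candidate has true error within $1/200$ of its sample error.

The output thus has error at most $1/100$ with probability at least $0.85$. All instances have polynomial bit length, so the algorithm runs in polynomial time. ∎

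### 4.2 The crowd learner

Theorems 5 and 6(b) share one algorithm. Its first phase turns comparisons into *votes*. A vote on $x$ is an independent symbol in $\{-1,0,+1\}$ with the following property, for a fixed exceptional set $X_0$:

> (V) For every $x$, the vote equals $-h^*(x)$ with probability at most $0.01$. For $x\notin X_0$, it equals $h^*(x)$ with probability at least $0.99$.

**Lemma 8.** Let $\epsilon_0\le10^{-3}$. A preprocessing phase with $O(\beta^{-2}\epsilon_0^{-1}\log\frac1\delta)$ comparisons and $O(\alpha^{-2}\log\frac1\delta\log\frac1{\epsilon_0}\log\log\frac1{\epsilon_0})$ labels yields, with probability $1-\delta/4$, votes satisfying (V) with $\mathcal D(X_0)\le\epsilon_0$. Each vote takes $O(\beta^{-2})$ comparisons.

The second phase boosts a weak learning step. Let $\mathcal G$ be a class of classifiers of VC dimension at most $v$. A *$(q,r)$-attempt* receives a finite list $V$ of instances, uses at most $q$ votes, and returns a list of members of $\mathcal G$. With probability at least $1-e^{-r}$, one of them must misclassify at most $|V|/50$ points of $V\setminus X_0$. For empty $V$, any member will do.

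The routine $\mathrm{Screen}_K$ draws repeated answers to one question. Let $y$ be the first answer. The routine rejects if $y=0$, or as soon as at most half of the answers so far equal $y$. If it has not rejected after $K$ answers, it accepts $y$.

> **Algorithm 2: Screen-and-Boost (one run)**
>
> Set $\Delta=v+\log(1/\delta)$, $m=\lceil C_1\Delta/\epsilon\rceil$, $K=\lceil\log(m/\Delta)\rceil$ and $R=16K$, where $C_1$ is a large constant.
>
> Draw a pool $x_1,\dots,x_m$. Let $y_i$ be the first vote on $x_i$, and set $z_i=-K$. For $t=1,\dots,R$:
>
> 1. Select each $x_i$ independently with probability $\omega_i=\min\{1,e^{z_i}\}$. Apply $\mathrm{Screen}_K$ to the selected points, starting from $y_i$ and reusing earlier outcomes. Let $V_t$ be the accepted ones.
> 2. Make attempts on $V_t$ until a returned classifier $h_t$ disagrees with $y$ on at most $|V_t|/50+20\Delta$ points of $V_t$.
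> 3. Update $z_i\leftarrow z_i+\mathbf 1[h_t(x_i)\ne y_i]-1/8$.
>
> Return $\mathrm{Maj}(h_1,\dots,h_R)$.

**Proposition 9.** Suppose that $(q,r)$-attempts are available, with $r\ge3$. Apply Lemma 8 with $\epsilon_0=\epsilon/(2C_1)$, and output the majority of seven independent runs of Algorithm 2. After truncation, this is a crowd learner that makes $O(\log\frac1{\epsilon\delta})$ attempts and has cost
$$O\Big(\frac{v+\log(1/\delta)}\epsilon+q\log\frac1\epsilon+\frac qr\log\frac1\delta\Big).$$

The coefficient of $\log(1/\delta)$ is thus $O(1/\epsilon+q/r)$. Appendix C constructs attempts with $q/r=O(d/s)$ from an oracle, and with $q/r=O(A)$ from a tolerant learner.

### 4.3 Proof sketch of Theorem 6(a)

We hide a random target behind about $\log_2(1/\epsilon)$ nested layers. The oracle discloses a layer only when it is shown $\Omega(d)$ positive labels among the undisclosed points, with no mistake in that layer.

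With $T$ calls, this requires $\Omega(d)$ labels that are each wrong with probability $O(s/d)$. Each such label costs $\Omega(\log(d/s))$, which gives the second term of (2). The third term arises because, with probability $\exp(-O(Ws/d))$, the noise spoils all $T$ calls. Appendix D gives the full proof.

## 5 Conclusion and Future Works

For efficient, distribution-independent crowd learning of halfspaces, the price of confidence is determined by agnostic noise tolerance. Under Assumption 2, constant overhead therefore cannot hold for all $\delta$.

Our results have three limits. They concern worst-case budgets, not expected ones. Corollary 4 makes the overhead unbounded only for very small $\delta$, and its instances have widely varying norms. Finally, the $\Omega(\epsilon\log d)$ bound applies to oracle learners for general classes. It remains open whether the geometry of halfspaces can avoid it at constant $\delta$.

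## References

- I. Aden-Ali, M. M. Høgsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT, 2024.
- I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
- P. Awasthi, A. Blum, N. Haghtalab, Y. Mansour. Efficient PAC learning from the crowd. COLT, 2017.
- A. Daniely. Complexity theoretic limitations on learning halfspaces. STOC, 2016. Numbering follows arXiv:1505.05800.
- C. Daskalakis, N. Golowich. Is efficient PAC learning possible with an oracle that responds 'yes' or 'no'? COLT, 2024.
- U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.
- K. Georgiev, S. B. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS, 2022.
- S. Hanneke, L. Yang. Minimax analysis of active learning. JMLR, 2015.
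- S. Heinecke, L. Reyzin. Crowdsourced PAC learning under classification noise. HCOMP, 2019.
- M. M. Høgsgaard, K. G. Larsen, M. E. Mathiasen. The many faces of optimal weak-to-strong learning. NeurIPS, 2024.
- D. M. Kane, S. Lovett, S. Moran, J. Zhang. Active classification with comparison queries. FOCS, 2017.
- M. Kearns, M. Li. Learning in the presence of malicious errors. SIAM J. Comput., 1993.
- A. R. Klivans, P. M. Long, R. A. Servedio. Learning halfspaces with malicious noise. JMLR, 2009.
- P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. Ann. Probab., 2000.
- I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.
- D. Rawal, N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
- R. A. Servedio. Smooth boosting and learning with malicious noise. JMLR, 2003.
- S. Tiegel. Hardness of agnostically learning halfspaces from worst-case lattice problems. COLT, 2023.
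- S. Zeng, J. Shen. Learning halfspaces with pairwise comparisons: breaking the barriers of query complexity via crowd wisdom. arXiv:2011.01104, November 2020.
- S. Zeng, J. Shen. Efficient PAC learning from the crowd with pairwise comparisons. ICML, 2022.
- S. Zeng, J. Shen. Semi-verified PAC learning from the crowd. AISTATS, 2023.

## A Proof of Lemma 8

We use the variable $\sigma$ of Lemma 10 (Appendix E), and call a point *lucky* if its $\sigma$ is zero. This has probability at least $3/4$, independently of the point.

**One pair of anchors.** Let $\eta=\epsilon_0/200$. Maintain a negative anchor $x^-$ and a positive anchor $x^+$, initially placeholders with scores $-\infty$ and $+\infty$.

Process $M=\lceil C/\eta\rceil$ fresh points in turn. For each point $x$, screen the question "is $f^*(x^-)<f^*(x)<f^*(x^+)$?", encoding "no" as 0 and using $O(\log M)$ as the screening length. Each answer is made correct with probability $0.99$ using $O(\beta^{-2})$ comparisons. If "yes" is accepted, label $x$ by the majority of $O(\alpha^{-2}\log\log M)$ workers, and let it replace the anchor of that sign. Stop after $C\log M$ replacements.

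With suitable constants, except with probability $10^{-4}$ no wrong answer is accepted and no labeling is wrong. In that case, the $i$-th point causes a replacement only if its score is strictly closer to zero than those of all earlier lucky points of its sign. By exchangeability, this has probability $O(1/i)$. Markov's inequality shows that the cap on replacements is reached with probability at most $10^{-4}$.

By Lemma 10, rejections take $O(M)$ answers in expectation, and acceptances take $O(\log^2M)$ in total. We may therefore impose a budget of $O(M)$ answers at a further loss of $10^{-4}$.

At the end, no lucky point lies strictly between the anchors. Suppose the positive points have mass more than $\eta/2$, and choose $a$ with
$$\mathcal D\{0\le f^*<a\}\le\eta/2\le\mathcal D\{0\le f^*\le a\}.$$
Except with probability $(1-3\eta/8)^M$, a lucky point falls in the larger set, and then $f^*(x^+)\le a$. The negative side is symmetric. So with probability at least $0.999$ the pair is *good*: its signs are correct, and the open interval between its scores has mass at most $\eta$.

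**Votes.** Construct $C\log(1/\delta)$ independent pairs. With probability $1-\delta/4$, at most a $0.002$ fraction are not good.

To vote on $x$, pick a uniformly random pair. Estimate $Z^*(x,x^+)$ and $Z^*(x^-,x)$, each with error probability $0.001$. Return $+1$ if the first estimate is $+1$, otherwise $-1$ if the second is $+1$, and otherwise $0$. With a good pair and correct estimates, the vote is 0 inside the pair's interval and $h^*(x)$ outside it.

Let $X_0$ consist of the points $x$ for which more than a $0.005$ fraction of the pairs are good and have $x$ in their interval. Markov's inequality gives $\mathcal D(X_0)\le200\eta=\epsilon_0$, and (V) follows. ∎

## B Proof of Proposition 9

Condition on the success of Lemma 8, so that $\mathcal D(X_0)\le\Delta/m$. Constants hidden in $O(\Delta)$ below do not depend on $C_1$.

Consider one run, and generate the screening votes of all pool points in advance. Let $P^+$ be the set of points that would be accepted. Call a pool point *spoiled* if it lies in $X_0$ or has $\sigma_i\ge K$. By Lemma 10, unspoiled points of $P^+$ have $y_i=h^*(x_i)$, and lucky points outside $X_0$ belong to $P^+$.

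Let $Z_t=\sum_{i\in P^+}\omega_i$ in round $t$, and let $e_t(h)$ be the part of this sum on which $h(x_i)\ne y_i$. Let $\xi_t\ge0$ be the least number such that $|V_t|\le2Z_t+\xi_t$ and
$$e_t(h)\le\#\{i\in V_t:h(x_i)\ne y_i\}+Z_t/100+\xi_t\qquad\text{for all }h\in\mathcal G.$$
Given the pool, the screening votes and the past, Lemma 11 and the AM–GM inequality give $\Pr[\xi_t>C(v+u)]\le e^{-u}$ for all $u\ge0$.

Each of the following statements fails with probability at most $\delta/100$.

1. At most $20\Delta$ points are spoiled. Indeed, each is spoiled independently with probability at most $2\Delta/m$.
2. $\sum_i\sigma_i=O(m)$. This follows from the geometric tails of the $\sigma_i$.
3. $\sum_t\xi_t=O(\Delta R)$. This follows from the conditional exponential tails of the $\xi_t$.
4. Fewer than $a$ of the first $R+a$ attempts fail, where $a=R+\lceil2\log(100/\delta)/r\rceil$. The opposite has probability at most $2^{R+a}e^{-ra}\le e^{-ra/2}$.

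Call the run *successful* if all four hold. By statement 1, a successful attempt passes the test in Step 2. So a successful run makes at most $R+a$ attempts.

**Margins.** Let $\phi(z)=e^z$ for $z\le0$ and $\phi(z)=1+z$ for $z>0$. Then $\phi'(z)=\min\{1,e^z\}\le\phi(z)$, and
$$\phi(z+\tfrac78)-\phi(z)\le1.4\,\phi'(z),\qquad\phi(z-\tfrac18)-\phi(z)\le-0.1\,\phi'(z).$$
Let $\Psi_t=\sum_{i\in P^+}\phi(z_i)$ at the start of round $t$, so that $\Psi_1\le\Delta$. The test in Step 2 gives $e_t(h_t)\le Z_t/20+2\xi_t+20\Delta$. Therefore
$$\Psi_{t+1}-\Psi_t\le1.5\,e_t(h_t)-0.1\,Z_t\le3\xi_t+30\Delta,$$
and $Z_t\le\Psi_t=O(\Delta R)$ throughout.

A point of $P^+$ on which at least $R/4$ of the $h_t$ disagree with $y_i$ ends with $z_i\ge K$. Hence there are $O(\Delta R/K)=O(\Delta)$ such points.

**Cost.** Accepted points take at most $K\sum_t|V_t|=O(\Delta K^3)=O(m)$ votes. Rejected points take at most $\sum_i(\sigma_i+1)+20\Delta K=O(m)$. Attempts take at most $q(R+a)$. Together with Lemma 8, this is the claimed cost.

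**Error.** For a successful run, let $E$ be the set of $x\notin X_0$ misclassified by at least half of the $h_t$. For an unsuccessful run, let $E=\emptyset$.

Fix a set $Y$. Apply Lemma 11 to the pairs $(x_i,\sigma_i)$, restricted to $x_i\in Y\setminus X_0$ and $\sigma_i=0$. Use the error indicators of $\mathcal G$, and the ramp $\psi$ that rises from 0 at $1/4$ to 1 at $1/2$. For the average of the error indicators of $h_1,\dots,h_R$ in a successful run, the empirical sum is $O(\Delta)$, while its population counterpart is at least $\frac34m\mathcal D(E\cap Y)$. So with probability $1-e^{-u}$,
$$m\mathcal D(E\cap Y)\le C\big(\sqrt{m\mathcal D(Y)(\Delta+u)}+\Delta+u\big).$$
Since also $\mathcal D(E\cap Y)\le\mathcal D(Y)$, the hypothesis of Lemma 12 holds with $c=O(1/m)$.

When all seven runs succeed, their majority can err outside $X_0$ only at points lying in four of the seven sets $E$. By Lemma 12, except with probability $35\delta^3$, its error is $O(\Delta/m)$. This is at most $\epsilon$ for large $C_1$. The total failure probability is at most $\delta/4+28\delta/100+35\delta^3\le\delta$. ∎

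## C Proof of Theorems 6(b) and 5

To *tag* a point, take $j$ votes. Return the value that has a strict majority, or 0 if there is none. A tag is *faulty* if it equals $-h^*(x)$, or if it is 0 and $x\notin X_0$. By (V), this has probability at most $2^j(0.01)^{j/2}=5^{-j}$.

### C.1 Attempts from a consistency oracle

Take $\mathcal G=\mathcal H$. For an integer $1\le s'\le d$, put $b=\lceil Cd/s'\rceil$.

Draw $2s'$ blocks of $b$ independent uniform points of $V$. Tag each point with $O(\log b)$ votes, so that a block contains a faulty tag with probability at most $1/(8b)$. For every choice of $s'$ blocks, call the oracle on their points with nonzero tags, and return all the resulting classifiers.

More than $s'$ blocks contain faulty tags with probability at most $4^{s'}(8b)^{-s'}=(2b)^{-s'}$.

Now fix a choice of $s'$ blocks. By Lemma 11, except with probability $e^{-\Omega(s'b)}$, every $h\in\mathcal H$ that is correct on their points outside $X_0$ misclassifies at most $|V|/50$ points of $V\setminus X_0$. Summed over all choices, this exceptional probability is at most $(2b)^{-s'}$ for large $C$.

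We obtain a $(q,r)$-attempt with $q=O(d\log b)$ and $r=s'\log b$, using at most $4^{s'}$ calls. Choose $s'=\min\{d,\lfloor(\log T)/4\rfloor\}=\Theta(s)$. The total number of calls is $O(T^{0.35}\log\frac1{\epsilon\delta})\le T$, and Proposition 9 gives cost $O(Q)$. ∎

### C.2 Attempts from a tolerant learner

Let the tolerant learner $\mathcal T$ use $n$ examples. We first confine its outputs to a small class.

Put $Y=nA\epsilon^{-1}\log(1/\delta)$ and $N=\lceil CY^4\rceil$. Draw $N$ unlabeled instances, and work with the uniform distribution on this reservoir. Also draw $N$ random strings. Each call of $\mathcal T$ will use a uniformly chosen one as its coins. Together with one constant classifier, the possible outputs form a class $\mathcal G$ of size at most $N(2N)^n+1$. So we may take $v=O(n\log Y)$.

Let $n_1=C(v+A)$. There are at most $(3N)^{n_1}$ labeled lists of at most $n_1$ reservoir points. Consider those on which $h^*$ has error at most $1/A$. By Hoeffding's inequality and a union bound, as in Newman [1991], except with probability $\delta/4$ the strings let $\mathcal T$ succeed with probability at least $1/2$ on the uniform distribution over each such list.

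**The attempt.** Draw $n_1$ uniform points of $V$. Tag each with $O(\log A)$ votes, so that a tag is faulty with probability at most $(10^4A)^{-2}$. Let $S$ be the points with nonzero tags. If $S$ is nonempty, run $\mathcal T$ independently $n_1$ times on the uniform distribution over $S$. Return all outputs and the constant classifier.

Except with probability $A^{-n_1/(10^3A)}$, at most $n_1/(10^3A)$ tags are faulty. There are then two cases.

- If $|S|\ge n_1/10^3$, then $h^*$ has error at most $1/A$ on $S$. Except with probability $2^{-n_1}$, some output errs on at most $n_1/100$ points of $S$.
- If $|S|<n_1/10^3$, the constant classifier meets the same bound.

In either case, that classifier misclassifies at most $0.011\,n_1$ sampled points outside $X_0$. By uniform convergence over $\mathcal G$, except with probability $e^{-\Omega(n_1)}$, it misclassifies at most $|V|/50$ points of $V\setminus X_0$. Thus $q=O(n_1\log A)$ and $r=\Omega(n_1(\log A)/A)$, with $r\ge3$ for large $C$.

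**Conclusion.** Apply Proposition 9 with $\epsilon/2$ and $\delta/2$. The cost is
$$O\Big(\frac{v+\log(1/\delta)}\epsilon+(v+A)\log A\log\frac1\epsilon+A\log\frac1\delta\Big).$$
Here $v\le\mathrm{poly}(d/\epsilon)+O(n\log\log(1/\delta))$. Applying $a\log x\le x+a^2$ with $x=\log(1/\delta)$ gives the form in Theorem 5.

The final classifier is specified by $O(\log(1/\epsilon))$ string indices and $O(n\log(1/\epsilon))$ signed reservoir indices. The counting argument at the end of Section 4.1 applies. For our choice of $N$, except with probability $\delta/4$, the true error is within $\epsilon/2$ of the error on the reservoir. ∎

## D Proof of Theorem 6(a)

We use the uniform distribution on $[N]$, the scores $f(x)=x\,h(x)$, and the crowd of Section 3.1. A comparison then observes the label of the larger point. The learner may even query arbitrary points of $[N]$. We prove the three terms of (2) separately.

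### D.1 The first term

This term is statistical, and the argument is standard; compare Hanneke and Yang [2015]. Let $b=\lfloor1/(10\epsilon)\rfloor$, and let $\mathcal H$ consist of the functions with at most $d$ positive points.

First take $N=b$. Under the all-negative target, some point $x$ receives expected cost at most $W/b$. The prediction at $x$ must distinguish this target from the one that is positive only at $x$. Proposition 2 gives $(1-\delta)\log(1/\delta)\le9W/b+\log2$, so $W=\Omega(\log(1/\delta)/\epsilon)$.

Next take $N=db$, split into $d$ blocks. Independently, each block is all negative with probability $1/2$, and otherwise has one uniformly placed positive point. Replace any output with more than $2d$ positive points by the all-negative one. This does not affect successful outputs, and makes the expected error at most $\epsilon+3\delta/b\le1/(4b)$.

Let $\tau_x$ be the total variation distance between executions conditioned on the block of $x$ being negative and on $x$ being positive. The prediction at $x$ is wrong with probability at least $(1-\tau_x)/(2b)$. Under the first conditioning, the expected costs of the points sum to at most $2W$. By Proposition 2 and Pinsker's inequality, the average of $\tau_x$ is at most $3\sqrt{W/N}$. This average must be at least $1/2$, so $W=\Omega(d/\epsilon)$.

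### D.2 The hard class

If $d/s\le C$, the first term of (2) dominates the others up to a constant. So assume $d/s>C$, and set
$$k=\lfloor d/4\rfloor,\qquad\rho=\frac{4\log(8T)}k\le\frac14,\qquad\lambda=\log\frac{1-\rho}\rho=\Omega\Big(\log\frac{2d}s\Big).$$
Let $1\le L\le d/2-1$. Choose $N$ sufficiently large in terms of $\epsilon$ and the learner's budgets.

Give each point an independent uniform label $h^*(x)$ and an independent level $\ell(x)\in[L]$, with $\Pr[\ell(x)>j]=2^{-j}$ for $j<L$. Put $R_j=\{x:\ell(x)>j\}$ and
$$\mathcal H_j=\{h:\ h=h^*\text{ outside }R_j,\text{ and }h\text{ has at most }k\text{ positive points in }R_j\}.$$
Let $\mathcal H=\bigcup_{j=0}^L\mathcal H_j$. It contains $h^*$, because $R_L=\emptyset$.

The class $\mathcal H$ consists of halfspaces in the $2k+1+L\le d$ features $1,x,\dots,x^{2k}$ and $h^*(x)\mathbf 1[\ell(x)=i]$, $i\in[L]$. To realize the member of $\mathcal H_j$ whose positive set in $R_j$ is $P$, add a large multiple of $h^*(x)\mathbf 1[\ell(x)\le j]$ to $\frac12-\prod_{a\in P}(x-a)^2$. Hence its VC dimension is at most $d$.

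On input $S$, the oracle $\mathcal O$ finds the least $j$ for which $\mathcal H_j$ has a consistent member, and returns the one with the fewest positive points. Let $\mathcal O_j$ be the same oracle restricted to $\mathcal H_0,\dots,\mathcal H_j$. It depends only on the labels and levels outside $R_j$.

> (∗) If $\mathcal O(S)\ne\mathcal O_j(S)$, then $S$ marks more than $k$ points of $R_j$ as positive, and none of them is a negative point of level $j+1$.

Indeed, a consistent member of a later class agrees with $h^*$ outside $R_{j+1}$. So $S$ is correct there, and $\mathcal H_j$ can fail only because of the bound $k$.

### D.3 The second term

If $1/\epsilon\ge\log^2(2d)$, the first term dominates the second. Otherwise take $L=\lfloor\log_2(1/\epsilon)\rfloor-2$, which is at most $d/2-1$.

Consider a modified game with a counter $j$, initially 0, in which oracle calls are answered by $\mathcal O_j$. The *record* consists of the learner's coins, all queries and answers, and the labels and levels outside $R_j$.

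Given the record, the labels and levels of the points in $R_j$ are mutually independent. Each such point has level $j+1$ with probability at least $1/2$. The posterior log-odds $\Lambda_x$ of its label is the log-likelihood ratio of the crowd's answers about $x$. Define
$$\Phi=\sum_{x\in R_j}\Lambda_x\tanh(\Lambda_x/2)=\mathbb E\Big[\sum_{x\in R_j}h^*(x)\Lambda_x\ \Big|\ \text{record}\Big]\ge0.$$
Whenever $\Phi\ge\theta:=k\lambda/4$, increment $j$, repeating until $\Phi<\theta$.

A query of cost $\gamma^2$ raises $\Phi$ by at most $\kappa(\gamma)\le9\gamma^2$ in expectation. An increment lowers it by at least $\theta/2$ in expectation. The final value of the counter therefore satisfies
$$\mathbb E\,j\le18W/\theta.\tag{3}$$

At every oracle call, $\Phi<\theta$. Since $\tanh(\lambda/2)\ge1/2$, fewer than $k/2$ points of $R_j$ have $|\Lambda_x|\ge\lambda$. Each other point of $R_j$ is negative and of level $j+1$ with probability at least $\rho/2$, independently. By (∗),
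$$\Pr[\mathcal O(S)\ne\mathcal O_j(S)\mid\text{record}]\le(1-\rho/2)^{k/2}\le\frac1{8T}.$$
So the modified and real games coincide with probability at least $7/8$.

Since $2^{1-L}\ge8\epsilon$, we have $|R_{L-1}|\ge6\epsilon N$ with probability at least $0.99$. If this holds and the game ends with $j<L$, at least $5\epsilon N$ points of $R_j$ were never queried. Their labels are uniform given the record, so the output has error at most $\epsilon$ with conditional probability at most $0.01$. Hence
$$1-\delta\le1/8+0.02+\Pr[j=L].$$
Thus $\mathbb E\,j\ge L/2$, and (3) gives $W\ge k\lambda L/144=\Omega(d\log\frac1\epsilon\log\frac{2d}s)$.

### D.4 The third term

Take $L=1$ and answer all calls with $\mathcal O_0$, never incrementing the counter. As above, $\mathbb E\Phi\le9W$ at the end.

Fix the final record, and let $P$ be the posterior law of $h^*$. Let $E$ be the set of targets for which the output has error above $\epsilon$ and $\mathcal O$ agrees with $\mathcal O_0$ on every call made. On $E$ the real game has the same execution, so the learner fails. Therefore $\delta\ge\mathbb E\,P(E)$.

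Obtain a product law $P'$ from $P$ by raising the probability of each point's less likely label to $\rho$ wherever it is smaller. Under $P'$, by (∗), each call distinguishes the two oracles with probability at most $(1-\rho)^k\le1/(8T)$. Unqueried points keep uniform labels. Hence $P'(E)\ge1/2$.

The modified points are those with $|\Lambda_x|>\lambda$, and their less likely label has probability $1/(1+e^{|\Lambda_x|})$ under $P$. So
$$\mathrm{KL}(P'\|P)\le\sum_{|\Lambda_x|>\lambda}\rho\log\big(\rho(1+e^{|\Lambda_x|})\big)\le\rho\sum_{|\Lambda_x|>\lambda}|\Lambda_x|\le2\rho\Phi.$$
By (1), $P(E)\ge\frac14e^{-4\rho\Phi}$. Jensen's inequality gives $\delta\ge\frac14e^{-36\rho W}$, and so $W=\Omega(\frac ds\log\frac1\delta)$. ∎

## E Useful Lemmas

**Lemma 10 (Screening).** Suppose that answers are independently correct with probability at least $0.99$. There is an integer variable $\sigma\ge0$, independent of the question, with $\Pr[\sigma\ge j]\le4^{-j}$ and the following properties.

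- If $\sigma=0$ and the correct answer is nonzero, $\mathrm{Screen}_K$ accepts it.
- A wrong answer is accepted only if $\sigma\ge K$.
- A rejection takes at most $\sigma+1$ answers.

*Proof.* Couple the answers with independent coins that show heads with probability $0.99$, so that heads forces a correct answer. Let $\sigma$ be the last $j\geq1$ for which at least half of the first $j$ coins show tails, or 0 if there is none. For $j\ge1$ we have $\Pr[\sigma\ge j]\le\sum_{i\ge j}5^{-i}\le4^{-j}$.

The first two properties are immediate. Consider a rejection at time $j>1$. If the first answer was right, at least half of the first $j$ answers are wrong. If it was wrong, more than half of the first $j-1$ are wrong. In both cases $j\le\sigma+1$. ∎

**Lemma 11 (Uniform convergence).** Let $\zeta_1,\dots,\zeta_m$ be independent, let $Y$ be a set, and let $\mu=\sum_i\Pr[\zeta_i\in Y]$. Let $\mathcal C$ be a $\{0,1\}$-valued class of VC dimension at most $v$, where $v\ge1$. Let $\psi:[0,1]\to[0,1]$ be 4-Lipschitz with $\psi(0)=0$. With probability $1-e^{-u}$, every $G=\mathbf 1_Y\cdot(\psi\circ F)$ with $F\in\mathrm{conv}\,\mathcal C$ satisfies
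$$\Big|\sum_i\big(G(\zeta_i)-\mathbb EG(\zeta_i)\big)\Big|\le C\big(\sqrt{\mu(v+u)}+u\big).$$

*Proof.* This is standard, under the usual measurability conventions. Symmetrization, contraction and the Rademacher bound for VC classes bound the expected supremum by $C\sqrt{v\mu}$. The sum of the variances is at most $\mu$. Now apply Talagrand's inequality for independent variables [Massart, 2000]. ∎

**Lemma 12 (Four independent error sets).** Let $\Delta\ge\log(1/\delta)$. Suppose a random set $E$ satisfies, for every fixed $Y$ and $u\ge0$,
$$\Pr\big[\mathcal D(E\cap Y)^2>c\,\mathcal D(Y)(\Delta+u)\big]\le e^{-u}.$$
Then, with probability at least $1-\delta^3$, the intersection of four independent copies of $E$ has mass at most $3e^3c(\Delta+1)$.

*Proof.* Let $\mathcal B$ be an event of probability $p>0$, and put $\ell(p)=\Delta+1+\log(1/p)$. Integrating the tail bound and applying Jensen's inequality gives
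$$\mathbb E[\mathcal D(E\cap Y)\mid\mathcal B]\le\sqrt{c\,\mathcal D(Y)\,\ell(p)}.$$
Let $g(x)=\Pr[x\in E\mid\mathcal B]$. Taking $Y=\{g\ge a\}$ yields $\mathcal D\{g\ge a\}\le c\,\ell(p)/a^2$. Hence $\mathbb E_x\,g(x)^3\le3c\,\ell(p)$.

Let $k=\lceil\Delta\rceil$, and draw $x_1,\dots,x_k$ independently from $\mathcal D$. Put $p_i=\Pr[x_1,\dots,x_i\in E]$, with $p_0=1$. Apply the previous bound successively with $\mathcal B=\{x_1,\dots,x_{i-1}\in E\}$. This gives
$$\mathbb E\Big[\frac{p_k^3}{\prod_{i=0}^{k-1}\ell(p_i)}\Big]\le(3c)^k,$$
where the ratio is 0 if $p_k=0$.

Since $k\le\Delta+1$, the denominator is at most $\ell(p_k)^k\le(\Delta+1)^k/p_k$. So $\mathbb E\,p_k^4\le(3c(\Delta+1))^k$. The left side is the $k$-th moment of the mass of the intersection, and Markov's inequality completes the proof. ∎
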